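# The critical condition number of a Riesz basis for greedy expansions with prescribed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, greedy expansions with exact selection and prescribed coefficients satisfying $\sum c_n=\infty$ converge for every symmetric dictionary if $c_n=o(n^{-1/2})$. For an orthonormal basis the latter condition can be weakened to $c_n\to0$. We determine how much non-orthogonality this weakening tolerates. Consider all symmetrized unit-normed Riesz bases whose Gram matrix has condition number at most $Q$. We prove that convergence holds in this class for all non-increasing coefficients with $c_n\to0$ and $\sum c_n=\infty$ if and only if $Q\le2$. For every $Q>2$ it fails already for $c_n=n^{-1/2}$. If monotonicity is dropped, convergence holds in the class only for $Q=1$. The positive result extends to redundant dictionaries under a quadratic bound on word length in the additive group that they generate.

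**Keywords:** greedy expansion, prescribed coefficients, Riesz basis, condition number, convergence

**MSC 2020:** 41A58, 41A65, 42C15

## 1 Introduction

This paper deals with greedy expansions whose coefficients are chosen before the expanded element is known. They go back to V. N. Temlyakov [1,2]. We work in real Hilbert spaces and with exact selection, that is, with weakness parameter $1$.

**Definition 1.1.** A *symmetric dictionary* in a real Hilbert space $H$ is a set $D=-D$ of unit vectors with dense linear span. Given positive numbers $c_n$ and $f\in H$, put $r_0=f$ and, for $n\ge1$, choose $e_n\in D$ and $r_n$ so that
$$(r_{n-1},e_n)=\sup_{g\in D}(r_{n-1},g),\qquad r_n=r_{n-1}-c_ne_n .$$
Any series $\sum c_ne_n$ obtained in this way is a *realization of the greedy expansion* of $f$. It converges to $f$ exactly when $r_n\to0$.

Call $\{c_n\}$ *admissible* if $c_n\to0$ and $\sum c_n=\infty$. No other sequence can represent every $f$. An admissible sequence guarantees convergence for all dictionaries if $\sum c_n^2<\infty$; see [1,2] and [3, Theorem 2]. Ar. R. Valiullin and Al. R. Valiullin [4] proved the same for $c_n=o(n^{-1/2})$. They also built a dictionary and a monotone sequence $c_n\asymp n^{-1/2}$ for which some element has only one realization, and this realization diverges. Their example never reuses an element of the dictionary. Since its partial sums are bounded and $\sum c_n^2=\infty$, it cannot come from a Riesz basis.

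For special dictionaries admissibility alone is enough. Oliaro, Tomatis, Valiullin and Valiullin [5] proved this in finite dimensions (the monotone case is in [3]), for orthonormal bases, and for finite orthogonal sums of such dictionaries. They asked which dictionaries have this property.

We answer this question for the classes of bases defined by their condition number. A complete system of unit vectors $\{g_k\}$ is a *Riesz basis with bounds* $0<A\le B$ if
$$A\sum x_k^2\le\Big\|\sum x_kg_k\Big\|^2\le B\sum x_k^2 \tag{1}$$
for all finite sums. Its *condition number* is the least possible ratio $B/A$. Expansions in a system $\{g_k\}$ always refer to the dictionary $\{\pm g_k\}$.

## 2 Main results

We begin with two negative results. The first strengthens [4, Theorem 2.1].

**Theorem 2.1.** *Let $0<\varepsilon<1/2$ and $0<\alpha\le1/2$. There are a Riesz basis with bounds $\frac12-\varepsilon$ and $1+\varepsilon$ and an element $f$ whose greedy expansion with coefficients $c_n=n^{-\alpha}$ has exactly one realization, and this realization satisfies $\inf_n\|r_n\|>0$.*

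The second shows that the theorem of [5] on orthonormal bases is unstable.

**Theorem 2.2.** *Let $0<\varepsilon<1$. There are a Riesz basis with bounds $1-\varepsilon$ and $1+\varepsilon$, a sequence with $|n^{1/3}c_n-1|\le\varepsilon$ for all $n$, and an element $f$ whose greedy expansion has exactly one realization, and this realization satisfies $\inf_n\|r_n\|>0$.*

On the positive side, for monotone coefficients a lower bound above $1/2$ removes every restriction on the rate of decay.

**Theorem 2.3.** *Let a complete system of unit vectors satisfy the left inequality in (1) with $A>1/2$. Then for every non-increasing admissible sequence and every $f$, each realization of the greedy expansion converges to $f$.*

Together these theorems give exact thresholds.

**Corollary 2.4.** *Let $Q\ge1$. Say that a sequence is $Q$-convergent if, for all Riesz bases of condition number at most $Q$ and all $f$, every realization converges to $f$. Then:*

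1. *all admissible sequences are $Q$-convergent if and only if $Q=1$;*
2. *all non-increasing admissible sequences are $Q$-convergent if and only if $Q\le2$;*
3. *the sequence $n^{-\alpha}$, $0<\alpha\le1$, is $Q$-convergent if and only if $Q\le2$ or $\alpha>1/2$.*

**Proof.** Always $A\le1\le B$. If $B=1$ and $G$ is the Gram matrix, then $I-G$ is positive semidefinite with zero diagonal, so the basis is orthonormal. If $B>1$ and $B/A\le2$, then $A>1/2$. Sufficiency therefore follows from Theorem 2.3 and the results [5, Theorem 3.2] and [3, Theorem 2] quoted above. Necessity follows from Theorems 2.1 and 2.2. □

## 3 Proof of Theorems 2.1 and 2.2

One construction gives both examples. We refer to Theorem 2.1 as *Case I* and to Theorem 2.2 as *Case II*, where we set $\alpha=1/3$. Fix $\varepsilon\in(0,1/10)$. It is enough to prove the statements with $5\varepsilon$ in place of $\varepsilon$.

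Each basis vector will correspond to a short interval of the line, and the remainder to a function that travels to $+\infty$. A step of the expansion moves one of six jumps of this function across one interval. As in [4], we keep $(r_{n-1},e_n)$ close to $c_n/2$, so that the norm is almost preserved.

Three parameters are chosen in the following order: a small $\kappa>0$, a large odd integer $\Lambda$, and a large $\lambda$. Constants in $O(\cdot)$ depend only on $\varepsilon$. The symbol $o(1)$ refers to $\lambda\to\infty$ with the other parameters fixed, uniformly in all indices. Put
$$(\mu,\eta)=(1,0)\ \text{ in Case I},\qquad(\mu,\eta)=(\varepsilon,\kappa^2)\ \text{ in Case II}.$$

**1. A convolution kernel.** Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Write $\widehat F(y)=\int F(u)e^{-iuy}du$. The first lemma is a form of the classical unboundedness of Fourier partial sums on bounded functions.

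**Lemma 3.1.** *For each $\omega>0$ there is a smooth even function $b$, supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$, with $0\le b\le1$ and $|\widehat{b'}|\le\omega$.*

**Proof.** Take $b(u)=J^{-1}\sum_{j=0}^{J-1}\chi(2^ju)$. Since $|\widehat{\chi'}(y)|\le C\min(|y|,|y|^{-1})$, the function $\widehat{b'}(y)=J^{-1}\sum_j\widehat{\chi'}(2^{-j}y)$ is $O(1/J)$ uniformly in $y$. □

**Lemma 3.2.** *There is a smooth even function $K$, supported in $(-3,3)$, with the following properties.*

*(a) $\frac12-\varepsilon\le1+\widehat K\le1+\varepsilon$.*

*(b) $K\le0$ near $0$, and $K=0$ near every other integer.*

*(c) For $I=[0,1)$ and $I=[0,2)$, we have $K*\mathbf 1_I=-\frac12$ at both endpoints of $I$, and $|\mathbf 1_I+K*\mathbf 1_I|<\frac12$ at all other points.*

**Proof.** Take $b$ from Lemma 3.1 with $\omega=\varepsilon/2$, and write $b_j=b(\cdot-j)$. Let $\varphi$ be a smooth even probability density with $\varphi(0)>0$ and $\widehat\varphi\ge0$, supported in an interval on which $b=1$. Put $\beta=(1+\varepsilon)/2$, $\nu=(1-\beta)/2$ and
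$$K=-\beta\varphi-\nu(b_1'-b_{-1}'+b_2'-b_{-2}').$$
Properties (a) and (b) are immediate. Further, $K*\mathbf 1_I=-\beta\psi-\nu\Sigma$, where $\psi=\varphi*\mathbf 1_I$ and
$$\Sigma=\begin{cases}b_0+b_1-b_{-2}-b_3,&I=[0,1),\\ b_0+2b_1+b_2-b_{-2}-b_{-1}-b_3-b_4,&I=[0,2).\end{cases}$$
At the endpoints $\psi=\frac12$ and $\Sigma=1$, which gives the value $-\frac12$. Outside $\overline I$ we have $0\le\psi<\frac12$ and $|\Sigma|\le1$, so $|K*\mathbf 1_I|<\frac12$. At an interior point, either $\frac12<\psi\le1$ and $\Sigma=1$, or $\psi=1$ and $0\le\Sigma\le2$. In both cases $0\le1-\beta\psi-\nu\Sigma<\frac12$. □

**2. The continuous model.** Set
$$(\theta_1,\dots,\theta_6)=(0,\,2,\,4\Lambda,\,4\Lambda+1,\,5\Lambda,\,5\Lambda+1),\qquad(\sigma_1,\dots,\sigma_6)=(1,-1,-1,1,-1,1),$$
$$\Pi=\sum_i\sigma_i\mathbf 1_{[\theta_i,\infty)}=\mathbf 1_{[0,2)}-\mathbf 1_{[4\Lambda,4\Lambda+1)}-\mathbf 1_{[5\Lambda,5\Lambda+1)}.$$
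Since $\Lambda$ is odd,
$$\sum\sigma_i=\sum\sigma_i\theta_i=\sum\sigma_i(-1)^{\theta_i}=0. \tag{2}$$
The model of the remainder at time $\tau$ is
$$X_\tau(t)=\sum_{i:\ t+\theta_i\le\tau}\sigma_i\big(1+\eta\cos\pi(t+\theta_i)\big)=(1+\eta\cos\pi t)\,\Pi(\tau-t)-2\eta\cos(\pi t)\,\mathbf 1_{[4\Lambda+1,5\Lambda)}(\tau-t). \tag{3}$$

The only coincidences among the positive differences of the $\theta_i$ are $\theta_4-\theta_3=\theta_6-\theta_5$ and $\theta_5-\theta_3=\theta_6-\theta_4$. It follows that $\sigma_i\sigma_j$ depends only on $d=\theta_i-\theta_j$. Denote it by $s_d$, and put $S=\sum_ds_d\,\chi(\cdot-d)$, summing over the distinct differences, including $0$. This function is even, and $\|S\|_{L_1}=O(1)$.

In Case II take $\tilde b$ from Lemma 3.1 with $\omega=\varepsilon\eta$, write $\tilde b_j=\tilde b(\cdot-j)$, and put
$$P=\tilde b_5-\tilde b_1+\tilde b_{-1},\qquad T(s,t)=\frac{1-\mu}{2\eta\Lambda}\,P'\Big(\frac{s-t}{\Lambda}\Big)\cos\pi t,$$
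$$Z(v)=P(5-v)-P(4-v)=(\tilde b_0-\tilde b_4-\tilde b_5+\tilde b_6+\tilde b_3-\tilde b_{-1})(v).$$
In Case I put $T=0$ and $Z=0$. Define
$$\mathsf K(s,t)=\mu K(s-t)-\kappa S(s-t)+T(s,t)+T(t,s),$$
$$V(u)=\mu(K*\Pi)(u)-\tfrac{1-\mu}2Z(u/\Lambda).$$
The kernel $\mathsf K$ is symmetric, bounded and uniformly continuous. It vanishes for $|s-t|\ge R:=6\Lambda$ and satisfies $\mathsf K(s+2,t+2)=\mathsf K(s,t)$. The integral operator $T$ on $L_2(\mathbb R)$ has norm at most $3\varepsilon/2$. Consequently the spectrum of $I+\mathsf K$ lies within $O(\kappa)$ of
$$[\tfrac12-\varepsilon,1+\varepsilon]\ \text{ in Case I},\qquad[1-4\varepsilon,1+4\varepsilon]\ \text{ in Case II}. \tag{4}$$

For large $\Lambda$ we have $|T(s,t)|\le\kappa/4$ and, uniformly in $s$ and $\tau$,
$$(\mathsf KX_\tau)(s)=V(\tau-s)+O(\kappa). \tag{5}$$
Only the terms with $T$ need comment. Integrate $T(s,t)$ against the last term of (3), and write $2\cos^2\pi t=1+\cos2\pi t$. Up to an error of order $1/\Lambda$, the constant $1$ contributes
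$$-\frac{1-\mu}2\int_4^5P'\Big(v-\frac{\tau-s}\Lambda\Big)dv=-\frac{1-\mu}2Z\Big(\frac{\tau-s}\Lambda\Big).$$
Every other contribution of $T(s,t)$ or $T(t,s)$ is either an integral over a set of length $4$, or contains an oscillating factor $\cos\pi t$ or $\cos2\pi t$. Estimating directly in the first case and integrating by parts in the second, we bound it by $C(\varepsilon,\kappa)/\Lambda$. This proves (5).

In Case II, for large $\Lambda$, the function $Z(u/\Lambda)$ is constant on the $3$-neighbourhood of each of the three intervals supporting $\Pi$, and its value there is the value of $\Pi$ on that interval. Also $|Z|\le1$, so $|\Pi-Z(\cdot/\Lambda)/2|\le\frac12$. In both cases
$$\Pi+V=\mu(\Pi+K*\Pi)+(1-\mu)\big(\Pi-Z(\cdot/\Lambda)/2\big).$$
Lemma 3.2 therefore provides $\zeta\in(0,\frac1{100})$ and $\gamma>0$, depending only on $\varepsilon$, such that
$$\Pi(\theta_i)+V(\theta_i)=\sigma_i/2,\qquad|V(u)-V(\theta_i)|\le\tfrac14\ \text{ if }|u-\theta_i|\le\zeta, \tag{6}$$
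$$|\Pi(u)+V(u)|\le\tfrac12-\gamma\ \text{ if }\min_i|u-\theta_i|\ge\zeta. \tag{7}$$
We take $\zeta$ so small that Lemma 3.2(b) holds on the $3\zeta$-neighbourhoods of the integers.

**3. Discretization.** Put
$$\xi_k=\lambda(6k)^{-\alpha},\qquad t_k=\xi_1^2+\dots+\xi_k^2,\qquad J_k=(t_{k-1},t_k].$$
If $\alpha<\frac12$, let $\theta_i'=\theta_i$. If $\alpha=\frac12$, define $\theta_i'$ by $e^{-\delta\theta_i'}=1-\delta\theta_i$, where $\delta=3/\lambda^2$. Always $\theta_i'=\theta_i+o(1)$.

Enumerate the pairs $(k,i)$, $k\ge1$, $1\le i\le6$, in non-decreasing order of $t_k+\theta_i'$. Let $n(k,i)$ be the number of the pair, and put $\tau_{n(k,i)}=t_k+\theta_i'$. Define the coefficients $c_n$ and the intended values $a_n$ of $(r_{n-1},e_n)$ by
$$\begin{aligned}&c_n=\lambda n^{-\alpha},&&a_n=c_{n-1}/2&&\text{in Case I},\\&a_n=\tfrac\lambda2n^{-1/3}(1+\eta\cos\pi\tau_n),\quad&&c_n=a_n+a_{n+1}-2^{-n}\quad&&\text{in Case II}.\end{aligned}$$

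The numbers $\phi_k=\sum_i\sigma_ic_{n(k,i)}$ are square summable. To see this, fix all parameters and let $O_*$ denote bounds that may depend on them. If $\alpha<\frac12$, then $n(k,i)=6k+O_*(k^{2\alpha})$, so
$$c_{n(k,i)}=\xi_k\big(1+\eta\cos\pi(t_k+\theta_i)\big)+O_*(k^{\alpha-1}).$$
By (2), $\phi_k=O_*(k^{\alpha-1})$. If $\alpha=\frac12$, then $2\delta t_k=\sum_{l\le k}1/l$, whence
$$n(k,i)=ke^{2\delta\theta_i'}\sum_je^{-2\delta\theta_j'}+O_*(1).$$
Thus $c_{n(k,i)}=Ck^{-1/2}(1-\delta\theta_i)+O_*(k^{-3/2})$, with $C$ independent of $i$ and $k$. Now (2) gives $\phi_k=O_*(k^{-3/2})$.

Choose $k_0\ge\lambda$ with $\xi_{k_0}\le1/\lambda$ and $\sum_{k\ge k_0}\phi_k^2\le1/\lambda$. Choose $n_0$ with $\tau_{n_0}\ge t_{k_0}+3R$. From now on coordinates are indexed by $k\ge k_0$.

Since $\xi_k^2\ge\lambda^2/(6k)$, we have $\xi_k/\xi_l=1+o(1)$ whenever $|t_k-t_l|\le3R$. For the same reason $n(k,i)=6k(1+o(1))$. Also $\tau_{n+1}-\tau_n\le\xi_k^2$ for $n=n(k,i)$. Hence
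$$c_{n(k,i)}=\xi_k\big(1+\eta\cos\pi(t_k+\theta_i)+o(1)\big),\qquad\phi_k=o(1)\,\xi_k, \tag{8}$$
and for $n>n_0$
$$a_n+a_{n+1}>c_n,\qquad|a_{n+1}-a_n|=O(\kappa^2)\,c_n^3, \tag{9}$$
$$2a_n=c_n(1+o(1)),\qquad\sum_{n_0<l\le n}c_l(2a_l-c_l)=o(1). \tag{10}$$
In (9) we used $nc_n^2\ge\lambda^2/2$. The terms of the sum in (10) are $c_l(c_{l-1}-c_l)$ in Case I and $a_l^2-(a_{l+1}-2^{-l})^2$ in Case II, so its estimate follows by telescoping.

For $n\ge n_0$ define $x^{(n)}\in\ell_2$ and numbers $p_k^{(n)}$ by
$$x_k^{(n)}=-\sum_{i:\ n(k,i)>n}\sigma_ic_{n(k,i)}=-\phi_k+\sum_{i:\ n(k,i)\le n}\sigma_ic_{n(k,i)},\qquad p_k^{(n)}=\sum_{i:\ n(k,i)\le n}\sigma_i .$$
Thus step $n=n(k,i)$ adds $\sigma_ic_n$ to the $k$th coordinate, and $x_k^{(n)}=\xi_k(p_k^{(n)}+O(\kappa))$.

Identify $x\in\ell_2$ isometrically with the function equal to $x_k/\xi_k$ on $J_k$ and to $0$ elsewhere. By (8) and the choice of $k_0$, the function $x^{(n)}$ is bounded by $2$, equals $X_{\tau_n}+o(1)$ off a set of measure $o(1)$, and satisfies
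$$\|x^{(n)}-X_{\tau_n}\|_{L_2}=o(1). \tag{11}$$

Let $G^0$ have unit diagonal and entries $\xi_k\xi_l\mathsf K(t_k,t_l)$ for $k\ne l$. By uniform continuity and the Schur test, it differs by $o(1)$ in norm from the compression of $I+\mathsf K$ to these step functions. Its spectrum therefore lies within $O(\kappa)$ of (4). From (5) we also get
$$(G^0x^{(n)})_k=\xi_k\big(p_k^{(n)}+V(\tau_n-t_k)+O(\kappa)\big). \tag{12}$$

Put $E_n=(G^0x^{(n)},x^{(n)})$. For $n=n(k,i)>n_0$, relations (6), (8) and (12) give
$$E_n-E_{n-1}=2\sigma_ic_n(G^0x^{(n)})_k-c_n^2=O(\kappa)\,c_n^2. \tag{13}$$
Summing, we obtain
$$E_n-E_{n_0}=O(\kappa) \tag{14}$$
as long as $\tau_n\le\tau_{n_0}+3$. By (11), $E_n$ differs by $o(1)$ from the value at $\tau_n$ of the continuous $2$-periodic function $\tau\mapsto((I+\mathsf K)X_\tau,X_\tau)$. The gaps between the $\tau_n$ are $o(1)$, so (14) holds for all $n\ge n_0$.

**4. An exact correction.** We now perturb $G^0$ so that the inner products $(r_{n-1},e_n)$ take exactly the values $a_n$. Let
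$$\mathcal T=\{(1,3),(1,4),(1,5),(1,6),(2,3)\}.$$
For $(i,j)\in\mathcal T$, the difference $\theta_j-\theta_i$ is at least $4\Lambda-2$ and arises from no other pair.

Let $\mathcal W$ be the space, with the supremum norm, of bounded symmetric arrays $W=(W_{kl})$ such that $W_{kl}=0$ unless
$$\tfrac1{10}\le\big||t_k-t_l|-(\theta_j-\theta_i)\big|\le\tfrac12\quad\text{for some }(i,j)\in\mathcal T. \tag{15}$$
Put $\widetilde W=(\xi_k\xi_lW_{kl})$. For each $k$, the sum of $\xi_l^2$ over the indices in (15) is $O(1)$. Hence
$$|(\widetilde Wx)_k|=O(\|W\|)\,\xi_k\sup_l\frac{|x_l|}{\xi_l},\qquad\|\widetilde W\|_{\ell_2\to\ell_2}=O(\|W\|). \tag{16}$$
Let $\mathcal S$ be the Banach space of sequences $(\Delta_n)_{n\ge n_0}$ with norm
$$\sup_n|\Delta_n|+\sup_{n>n_0}c_n^{-2}|\Delta_n-\Delta_{n-1}|.$$

**Lemma 3.3.** *For every $\Delta\in\mathcal S$ there is $W\in\mathcal W$ such that $\|W\|=O(\|\Delta\|)$ and $(\widetilde Wx^{(n)},x^{(n)})=\Delta_n$ for all $n\ge n_0$.*

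**Proof.** Put $\bar x_k^{(n)}=\xi_kp_k^{(n)}$, and define $\mathcal L,\mathcal L_0:\mathcal W\to\mathcal S$ by
$$(\mathcal LW)_n=(\widetilde Wx^{(n)},x^{(n)}),\qquad(\mathcal L_0W)_n=(\widetilde W\bar x^{(n)},\bar x^{(n)}).$$
We show that $\|\mathcal L-\mathcal L_0\|=O(\kappa)$ and that $\mathcal L_0$ has a linear right inverse of norm $O(1)$. The lemma then follows from a Neumann series.

At step $n=n(k,i)$ the increments of $\mathcal LW$ and $\mathcal L_0W$ are $2\sigma_ic_n(\widetilde Wx^{(n)})_k$ and $2\sigma_i\xi_k(\widetilde W\bar x^{(n)})_k$. By (8) and (16) they differ by $O(\kappa)\|W\|c_n^2$.

Next let $y=x^{(n)}-\bar x^{(n)}$, so that $|y_k|=O(\kappa)\xi_k$. Since $\sum_k\xi_k|\bar x_k^{(n)}|=O(1)$, we have $(\widetilde Wy,\bar x^{(n)})=O(\kappa)\|W\|$. Up to a vector of norm $o(1)$, the vector $y$ is supported where $\tau_n-t_k\in[0,2]\cup[4\Lambda,5\Lambda+1]$. If both $k$ and $l$ correspond to the second interval, then $W_{kl}=0$. The first interval has length $2$, so (16) gives $(\widetilde Wy,y)=O(\kappa)\|W\|$. This proves $\|\mathcal L-\mathcal L_0\|=O(\kappa)$.

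To construct the right inverse, let $\|\Delta\|\le1$. Define continuous functions $F_1,\dots,F_6$ on $\mathbb R$ as follows. If $n=n(k,i)>n_0$, then $F_i$ is linear on $J_k+\theta_i$ with increment $\Delta_n-\Delta_{n-1}$. To the left of all these intervals, $F_1=\Delta_{n_0}$ and $F_i=0$ for $i>1$. By (8), each $F_i$ is $2$-Lipschitz.

For a given $n\ge n_0$ put $u_i=\theta_i+\max\{t_k:n(k,i)\le n\}$. Then
$$u_i=\tau_n+o(1),\qquad\Delta_n=\sum_iF_i(u_i).$$
It follows that $F=\sum_iF_i$ satisfies $|F|\le2$ on $\mathbb R$. Set
$$\Psi_{1j}(u,v)=F_j(v)-F_j(u)\quad(j=4,5,6),\qquad\Psi_{23}(u,v)=F_2(u)-F_2(v),$$
$$\Psi_{13}(u,v)=F(u)+(F_2+F_3)(v)-(F_2+F_3)(u).$$
Then $\sum_{\mathcal T}\Psi_{ij}(u_i,u_j)=\Delta_n$. Define $\Phi(s,t)=\Phi_0(s,t)+\Phi_0(t,s)$, where
$$\Phi_0(s,t)=\frac12\sum_{(i,j)\in\mathcal T}\sigma_i\sigma_j\,\chi(s+\theta_i-t-\theta_j)\,\Psi_{ij}(s+\theta_i,t+\theta_j).$$
Each $\Psi_{ij}$ is a Lipschitz function of $u$ plus a Lipschitz function of $v$, and it is $O(1)$ for $|u-v|\le1$. Therefore the weak derivative $\partial_u\partial_v[\chi(u-v)\Psi_{ij}(u,v)]$ is $O(1)$ and vanishes unless $\frac18\le|u-v|\le\frac14$.

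Let $W_{kl}$ be the mean of $\partial_s\partial_t\Phi$ over $J_k\times J_l$. Then $W\in\mathcal W$ depends linearly on $\Delta$, and $\|W\|=O(1)$. As a function, $\bar x^{(n)}$ equals $\sum_i\sigma_i\mathbf 1_{(-\infty,\,u_i-\theta_i]}$, which has compact support. Hence
$$(\mathcal L_0W)_n=\sum_{i,j=1}^6\sigma_i\sigma_j\Phi(u_i-\theta_i,u_j-\theta_j)=\sum_{(i,j)\in\mathcal T}\Psi_{ij}(u_i,u_j)=\Delta_n .$$
The middle equality holds because the differences $\theta_j-\theta_i$, $(i,j)\in\mathcal T$, arise only once, so each cutoff equals $1$ at its own pair and $0$ at all others. □

Apply the lemma to
$$\Delta_n=E_{n_0}-E_n-\sum_{n_0<l\le n}c_l(2a_l-c_l).$$
By (10), (13) and (14), $\|\Delta\|=O(\kappa)$. The matrix $G=G^0+\widetilde W$ has unit diagonal, and its spectrum lies within $O(\kappa)$ of (4). By (16), relation (12) remains true for $G$. For small $\kappa$, the columns $g_k$ of $G^{1/2}$ form a unit-normed Riesz basis of $\ell_2$ with the required bounds.

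Put $r_n=\sum_kx_k^{(n)}g_k$ and $e_{n(k,i)}=-\sigma_ig_k$. For $n>n_0$ we have $r_n=r_{n-1}-c_ne_n$ and $\|r_n\|^2=\|r_{n-1}\|^2-c_n(2a_n-c_n)$. Therefore
$$(r_{n-1},e_n)=a_n\qquad(n>n_0). \tag{17}$$
Moreover, $\|x^{(n)}\|\ge1$ by (3) and (11), so $\inf\|r_n\|>0$.

**5. The selection is greedy and unique.** Choose $n_1$ with $\tau_{n_1}\ge\tau_{n_0}+1$. We claim that
$$|(r_m,g_k)|<a_{m+1}\quad\text{whenever }m\ge n_1\text{ and }g_k\ne\pm e_{m+1}. \tag{18}$$
Put $u=\tau_m-t_k$. If $u>2R$, then $x_l^{(m)}=0$ for all $l$ with $|t_l-t_k|\le R$, so $(r_m,g_k)=0$.

If $u\le2R$, then $\xi_k\le2a_{m+1}(1+O(\kappa))$. If in addition $\min_i|u-\theta_i|\ge\zeta$, then $p_k^{(m)}=\Pi(u)$, and (7) and (12) give
$$|(r_m,g_k)|\le a_{m+1}(1-2\gamma+O(\kappa))<a_{m+1}.$$

It remains to consider $|u-\theta_i|<\zeta$ for some $i$. Put $n=n(k,i)$. Then $n>n_0$ and $n\ne m+1$. By (6) and (12), the number $(r_m,e_n)$ is positive if $m<n$ and negative if $m\ge n$.

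Let $l=n(k',j)\ne n$ lie between $m$ and $n$. Then $k'\ne k$, and $t_k-t_{k'}$ is within $3\zeta$ of the integer $\theta_j-\theta_i$. Hence
$$W_{kk'}=0,\qquad S(t_k-t_{k'})=\sigma_i\sigma_j,\qquad\sigma_i\sigma_jK(t_k-t_{k'})\le0.$$
Since $|T|\le\kappa/4$, we obtain $(e_l,e_n)\le-\frac\kappa2\xi_k\xi_{k'}$. For small $\kappa$, (8) and (9) then give
$$c_l(e_l,e_n)<-|a_{l+1}-a_l|.$$
If $m<n-1$, it follows from (17) that
$$0<(r_m,e_n)=a_n+\sum_{l=m+1}^{n-1}c_l(e_l,e_n)<a_{m+1}.$$
If $m\ge n$, we use also $c_n-a_n<a_{n+1}$ and get
$$0<-(r_m,e_n)=c_n-a_n+\sum_{l=n+1}^{m}c_l(e_l,e_n)<a_{m+1}.$$
This proves (18). By (17) and (18), $e_{m+1}$ is the only possible selection for $r_m$ when $m\ge n_1$.

Finally we supply the first $n_1$ steps. Reset $c_n=\lambda n^{-\alpha}$ for $n\le n_1$, keeping the vectors already constructed. Enlarge the space and the basis by a unit vector $g_*$ orthogonal to all $g_k$, and put
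$$f=r_{n_1}+(c_1+\dots+c_{n_1})g_*.$$
Since $c_{n_1}>a_{n_1+1}$, each of the first $n_1$ steps must select $g_*$. The remainder is then $r_{n_1}$, and the expansion continues as above. Dividing $f$ and all coefficients by $\lambda$ gives both theorems. □

## 4 Proof of Theorem 2.3

Fix a realization. By [3, Theorem 2], quoted in the Introduction, we may assume $\sum c_n^2=\infty$. Write $\|x\|_D=\sup_{g\in D}(x,g)$ and $\rho_n=\|r_n\|_D$. Then
$$\|r_{n+1}\|^2=\|r_n\|^2-c_{n+1}(2\rho_n-c_{n+1}). \tag{19}$$

**1. Two facts about arbitrary dictionaries.** The first is obtained by the argument of [4, Lemmas 4.2 and 4.3].

**Lemma 4.1.** *The sequence $\|r_n\|$ has a finite limit.*

**Proof.** Put $h_n^2=\|r_n\|^2-\rho_n^2$, so that $\|r_{n+1}\|^2=h_n^2+(\rho_n-c_{n+1})^2$. By symmetry of $D$, $\rho_{n+1}\ge|\rho_n-c_{n+1}|$, and hence $h_{n+1}^2\le h_n^2$. Also $\|r_{n+1}\|^2\le\max\{\|r_n\|^2,h_n^2+c_{n+1}^2\}$. By induction, $\|r_n\|^2\le\|r_m\|^2+c_m^2$ for $n\ge m\ge1$. Since $c_m\to0$, the upper and lower limits coincide. □

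The second uses an estimate of the kind introduced by Jones [6].

**Lemma 4.2.** *For every $\gamma>1/2$ there are vectors $\tilde r_n$ such that $\|\tilde r_n\|_D\le\gamma c_{n+1}$ and $\varepsilon_n:=\|\tilde r_n-r_n\|\to0$.*

**Proof.** Let $p\ge n$ be the first index with $\rho_p\le\gamma c_{p+1}$. It exists by (19), because $\sum c_l^2=\infty$. For $n\le l<p$, monotonicity gives $\rho_l>\gamma c_{l+1}\ge\rho_p$, and (19) gives
$$\|r_l\|^2-\|r_{l+1}\|^2\ge(2-1/\gamma)\,c_{l+1}\rho_p.$$
Therefore
$$\begin{aligned}\|r_n-r_p\|^2&=\|r_n\|^2-\|r_p\|^2-2(r_p,r_n-r_p)\\&\le\|r_n\|^2-\|r_p\|^2+2\rho_p\sum_{l=n}^{p-1}c_{l+1}\le C_\gamma\big(\|r_n\|^2-\|r_p\|^2\big).\end{aligned}$$
By Lemma 4.1 we may take $\tilde r_n=r_p$. □

**2. The arithmetic estimate.** Consider the unweighted sums $M_n=e_1+\dots+e_n$. Their coordinates $m_k$ in the system $\{g_k\}$ are integers, so
$$\sum|m_k|\le\sum m_k^2\le A^{-1}\|M_n\|^2.$$
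Thus, with $L=1/A$ and $C=0$,
$$|(x,M_n)|\le\|x\|_D\big(L\|M_n\|^2+C\big)\qquad(x\in H). \tag{20}$$
Since $L<2$, there are $\gamma>1/2$ and $\kappa\in(0,1)$ such that
$$2\gamma Lc_{n+1}\le(1-\kappa)(c_n+c_{n+1})\quad\text{for all large }n\text{ with }c_{n+1}<c_n. \tag{21}$$
The rest of the proof uses the hypothesis on the system only through (20) and (21). We allow any $C\ge0$, for use in Section 5.

**3. A Lyapunov function.** Define
$$z_n=r_n+c_nM_n,\qquad\beta_n=1-\frac{c_{n+1}}{c_n},$$
$$w_n=c_n^2\|M_n\|^2,\qquad v_n=c_n\sum_{l<n}(c_l-c_{l+1})\|M_l\|^2.$$
Since $c_n\to0$, we have $\sum\beta_n=\infty$. Note that $z_{n+1}=r_n+c_{n+1}M_n$. Hence
$$\|z_{n+1}\|^2-\|z_n\|^2=-\beta_nc_n\Big(2(r_n,M_n)+(c_n+c_{n+1})\|M_n\|^2\Big).$$
By Lemma 4.2 and (20),
$$2|(r_n,M_n)|\le2\gamma c_{n+1}\big(L\|M_n\|^2+C\big)+2\varepsilon_n\|M_n\|.$$
Together with (21), this gives, for all large $n$,
$$\|z_{n+1}\|^2-\|z_n\|^2\le-\beta_n\big(\kappa w_n-2\varepsilon_n\sqrt{w_n}-2\gamma Cc_n^2\big)\le-\beta_n\Big(\frac\kappa2w_n-\delta_n\Big),$$
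where $\delta_n=2\varepsilon_n^2/\kappa+2\gamma Cc_n^2\to0$.

Also $v_{n+1}=(1-\beta_n)(v_n+\beta_nw_n)$, so $v_{n+1}-v_n\le\beta_n(w_n-v_n)$. The non-negative numbers $U_n=\|z_n\|^2+\frac\kappa4v_n$ thus satisfy
$$U_{n+1}-U_n\le-\beta_n\Big(\frac\kappa4(v_n+w_n)-\delta_n\Big)$$
for all large $n$. Since $\sum\beta_n=\infty$, we conclude that
$$\liminf_{n\to\infty}(v_n+w_n)=0. \tag{22}$$

**4. The limit is zero.** Summation by parts gives
$$f-r_n=\sum_{l<n}(c_l-c_{l+1})M_l+c_nM_n.$$
Applying (20) to each term, we obtain
$$|(\tilde r_n,f-r_n)|\le\gamma L(v_n+w_n)+\gamma Cc_1c_n. \tag{23}$$
The vectors $\tilde r_n$ are bounded, $\|\tilde r_n\|_D\to0$, and $D$ has dense span. Hence $(\tilde r_n,f)\to0$. By Lemmas 4.1 and 4.2, the left side of (23) tends to $\lim\|r_n\|^2$. By (22) this limit is zero. □

## 5 Generalization

Section 4 needs neither linear independence nor a lower bound on real combinations. For a symmetric dictionary $D$, let $\Gamma(D)$ be the additive group generated by $D$. For $M\in\Gamma(D)$, let $|M|$ be the least number of elements of $D$, repetitions allowed, whose sum is $M$. Put
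$$L(D)=\inf\Big\{L>0:\ \sup_{M\in\Gamma(D)}\big(|M|-L\|M\|^2\big)<\infty\Big\}.$$
For a non-increasing admissible sequence, let $q\in[1,\infty]$ be the lower limit of $c_n/c_{n+1}$ over those $n$ for which $c_{n+1}<c_n$.

**Theorem 5.1.** *Let $D$ be a symmetric dictionary and let $\{c_n\}$ be non-increasing and admissible. If $L(D)<1+q$, then for every $f$ each realization of the greedy expansion converges to $f$. In particular, if $L(D)<2$, this holds for all non-increasing admissible sequences.*

**Proof.** Choose $L>L(D)$, $\gamma>1/2$ and $\kappa\in(0,1)$ with $2\gamma L<(1-\kappa)(1+q)$. Then (21) holds. Since $|(x,M)|\le\|x\|_D|M|$, inequality (20) holds with some $C$. Section 4 now applies without change. □

For example, let $\{u_i\}_{i=1}^\infty$ be an orthonormal basis and let $D=\{(u_i-u_j)/\sqrt2:i\ne j\}$. For $M=2^{-1/2}\sum m_iu_i\in\Gamma(D)$ we have $|M|=\frac12\sum|m_i|\le\|M\|^2$. So this redundant dictionary has $L(D)\le1$.

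**Corollary 5.2.** *Let a Riesz basis of an infinite-dimensional space have Gram operator $G$, and let $A_e$ be the least point of the essential spectrum of $G$. For non-increasing admissible coefficients with $A_e(1+q)>1$, every realization converges to the expanded element. In particular, if $G-I$ is compact, this is true for all non-increasing admissible coefficients.*

**Proof.** Let $P_N$ be the projection of $\ell_2$ onto the coordinates $k>N$. For $M=\sum m_kg_k$ with integer $m_k$,
$$|M|\le\sqrt N\,\|m\|_2+\|P_Nm\|_2^2\le\sqrt{N/A}\,\|M\|+\|P_NG^{-1}P_N\|\,\|M\|^2.$$
As $N\to\infty$, $\|P_NG^{-1}P_N\|$ tends to the essential norm of $G^{-1}$, which is $1/A_e$. Hence $L(D)\le1/A_e$. □

**Remark 5.3.** The order of magnitude of monotone coefficients does not decide convergence. Round $n^{-\alpha}$ up to the nearest integer power of $2$. Then $q=2$, and convergence holds for every Riesz basis with $A>1/3$. This includes the bases of Theorem 2.1 when $\varepsilon<1/6$. Likewise, a non-increasing admissible sequence with values in $\{1/j!\}$ has $q=\infty$. It gives convergence for every Riesz basis, however slowly it decreases.

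## 6 Conclusion

For non-increasing admissible coefficients, the condition number $2$ separates two regimes. Up to and including this value, no condition on the rate of decay is needed. Above it, the condition $c_n=o(n^{-1/2})$ of [4] cannot be relaxed to $c_n=O(n^{-1/2})$. For arbitrary admissible coefficients the critical value is $1$.

These thresholds concern classes of bases, and a description of the individual dictionaries asked for in [5] remains open. We also do not know whether Theorem 2.3 holds for $A=1/2$, or what the best threshold in Corollary 5.2 is when $1<q<\infty$.

## References

[1] V. N. Temlyakov, *Greedy expansions in Banach spaces*, Adv. Comput. Math. **26** (2007), no. 4, 431–449.

[2] V. N. Temlyakov, *Greedy algorithms with prescribed coefficients*, J. Fourier Anal. Appl. **13** (2007), no. 1, 71–86.

[3] Ar. R. Valiullin, Al. R. Valiullin, and V. V. Galatenko, *Greedy expansions with prescribed coefficients in Hilbert spaces*, Int. J. Math. Math. Sci. **2018** (2018), 4867091.

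[4] Ar. R. Valiullin and Al. R. Valiullin, *Sharp conditions for the convergence of greedy expansions with prescribed coefficients*, Open Math. **19** (2021), 1–10.

[5] A. Oliaro, L. Tomatis, Al. R. Valiullin, and Ar. R. Valiullin, *Greedy expansions with prescribed coefficients in Hilbert spaces for special classes of dictionaries*, arXiv:2209.03091 (2022).

[6] L. K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), no. 2, 880–882.
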